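# Painlevé-Kuratowski Upper Convergence for Monotone Set-Valued Weak Vector Variational Inequalities: Regular Cones and Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Painlevé-Kuratowski upper convergence of the solution sets is studied for set-valued weak vector variational inequalities in Banach spaces $X$ and $Y$, where $Y$ is ordered by a normal cone with nonempty interior. The upper convergence theorem of Fang, Li, and Teo is shown to hold only when both spaces are finite dimensional. We then examine how far it can be saved when the mappings are cone-monotone and uniformly bounded, their graphical limit is maximal monotone with nonempty values, and the limit feasible set is convex. For finite dimensional $X$ and separable $Y$, upper convergence always holds in this setting if and only if the cone is regular. For infinite dimensional $X$, it always holds for all cones with a bounded base if and only if $Y$ is reflexive. In particular, every nonreflexive space contains a solid cone with a bounded base for which the scalarization formula for subdifferentials fails.

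## 1. Introduction

Vector variational inequalities go back to Giannessi [1], and the behavior of their solution sets under perturbation has been studied extensively. Cheng and Zhu [2] and Li and Chen [3] obtained semicontinuity results for parametric problems. Lignola and Morgan [4] treated scalar problems with a converging sequence of pseudomonotone operators in a reflexive space. In [5], Fang, Li, and Teo considered a sequence of set-valued weak vector variational inequalities with mappings $T_n$ into $L(X,Y)$, where $X$ and $Y$ are arbitrary Banach spaces. Their approach was later extended to vector quasi-equilibrium problems [6].

Theorem 3.1 and Corollary 3.3 of [5] state that the solution sets upper converge if the feasible sets converge and the mappings are uniformly bounded and outer converge. However, the proof takes a norm convergent subsequence of a bounded sequence in $L(X,Y)$, and both statements fail whenever this space is infinite dimensional (Proposition 2.1).

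For scalar problems, the classical substitute for compactness is maximal monotonicity together with graphical convergence (see [7]). For vector problems there is a further obstacle, since the operators and the scalarizing functionals may both converge only weakly. It leads to the formula

$$\lambda\circ\partial P(0)=\partial(\lambda\circ P)(0),\tag{1.1}$$

where $P:X\to Y$ is continuous and sublinear and $\lambda$ is a positive functional. This formula is known under weak compactness assumptions on the order, which cover normal cones in reflexive spaces (see Valadier [8], Zowe [9], and Borwein [10]). For the mere existence of subgradients, convergence of monotone order bounded sequences is enough when $X$ is separable (see Fel'dman [11] and Borwein [12]). Cones with this property are called regular. It is natural to ask whether regularity also suffices for (1.1) and for upper convergence.

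In this paper, we show that the answer depends on the dimension of $X$. We work with normal solid cones and call the monotone version of the upper convergence theorem property (U) (Definition 2.2). If $X$ is finite dimensional, every regular cone has property (U), whatever the space $Y$. If $Y$ is separable, no other cone has it. Our main result is a construction showing that every nonreflexive $Y$ contains a cone with a bounded base, hence a regular cone, for which (U) fails on every infinite dimensional $X$. In this example the feasible set is fixed, compact, and convex, the mapping is a subdifferential, and the perturbations are constant operators tending to zero in norm.

Thus the known sufficient condition, reflexivity, cannot be replaced by any weaker condition on $Y$. We know of no earlier necessity result of this kind, and of no earlier counterexample to (1.1) for a cone with a bounded base.

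The paper is arranged as follows. Section 2 states the problems and reduces (U) to (1.1). Section 3 treats finite dimensional $X$, and Section 4 treats infinite dimensional $X$.

## 2. Preliminaries

Let $X$ and $Y$ be nonzero real Banach spaces, let $C\subset Y$ be a closed convex cone, and let $e\in\operatorname{int}C$. We write $y\le y'$ for $y'-y\in C$. Throughout, $C$ is *normal*, that is, $0\le y\le y'$ implies $\|y\|\le\kappa\|y'\|$ for a fixed $\kappa$. In particular, $C$ is pointed and order intervals are bounded.

The set $B=\{\lambda\in Y^*\mid\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$ is weak\* compact. The nonlinear scalarization function used in [5] satisfies

$$\xi_e(y)=\min\{r\mid y\le re\}=\max_{\lambda\in B}\lambda(y),\qquad \xi_e(y)\ge0\iff y\notin-\operatorname{int}C.\tag{2.1}$$

For $y\in Y$ and $\varphi\in X^*$, the operator $x\mapsto\varphi(x)y$ is denoted by $y\otimes\varphi$.

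The cone $C$ is *regular* if every increasing sequence with an upper bound converges in norm. It has a *bounded base* if some $\psi\in Y^*$ satisfies $\psi(y)\ge\|y\|$ on $C$. A cone with a bounded base is normal and regular. If $Y$ is reflexive, then $C$ is regular. Indeed, an increasing order bounded sequence $\{a_n\}$ has a weak cluster point $a$, and $\xi_e(a-a_n)\to0$ by Dini's theorem on $B$, so that $a_n\to a$ by normality.

For $K\subset X$ and $T:X\to2^{L(X,Y)}$, the solution set of the set-valued weak vector variational inequality is

$$I(T)=\{x\in K\mid\exists t\in T(x)\text{ with }t(x'-x)\notin-\operatorname{int}C\ \ \forall x'\in K\}.\tag{2.2}$$

The set $I(T_n)$ is defined in the same way from $K_n$ and $T_n$.

As in [5], $\liminf K_n$ and $\limsup K_n$ consist of the norm limits of sequences and of subsequences of points $x_n\in K_n$, respectively. We write $K_n\xrightarrow{\rm P.K.}K$ if both equal $K$. The mappings $T_n$ *converge graphically* to $T$ if $\operatorname{gph}T_n\xrightarrow{\rm P.K.}\operatorname{gph}T$, and *outer converge* to $T$ if $\limsup\operatorname{gph}T_n\subset\operatorname{gph}T$. They are *uniformly bounded* if $\bigcup_nT_n(x_n)$ is bounded for every bounded sequence $\{x_n\}$.

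**Proposition 2.1.** *Suppose that $X$ or $Y$ is infinite dimensional. Then there are a segment $K=K_n$ and uniformly bounded constant mappings $T_n$, converging graphically to a constant mapping $T$, such that $I(T)\ne\emptyset$ and $\limsup I(T_n)\not\subset I(T)$.*

*Proof.* Take $v\in X$ and $\varphi\in X^*$ with $\varphi(v)=1$. Since $L(X,Y)$ is infinite dimensional, it contains a bounded sequence $\{s_n\}$ with no convergent subsequence and with $e+s_nv\in C$. Put

$$K=\{rv\mid0\le r\le1\},\qquad T\equiv\{-e\otimes\varphi\},\qquad T_n\equiv\{-e\otimes\varphi,\ e\otimes\varphi+s_n\}.$$

Then $T_n$ converges graphically to $T$ and $I(T)=\{v\}$, but $0\in I(T_n)$ for all $n$. □

When both spaces are finite dimensional, the proof of [5, Theorem 3.1] is correct.

Two pairs $(x,t)$ and $(x',t')$ are *monotonically related* if $(t'-t)(x'-x)\in C$. A mapping is *$C$-monotone* if any two points of its graph are so related. It is *maximal* if, in addition, its graph contains every pair that is related to all points of the graph.

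Monotonicity does not help under outer convergence alone. In the proof above, the constant mappings $\{e\otimes\varphi+s_n\}$ are maximal $C$-monotone and outer converge to $T$, because their outer limit is empty. This leads to the following definition.

*Definition 2.2.* The triple $(X,Y,C)$ has *property* (U) if $\limsup I(T_n)\subset I(T)$ whenever

(i) the $T_n$ are $C$-monotone and converge graphically to a maximal $C$-monotone mapping $T$, and all these mappings have nonempty values on $X$;

(ii) $K_n\xrightarrow{\rm P.K.}K$ and $K$ is convex;

(iii) the $T_n$ are uniformly bounded.

A mapping $P:X\to Y$ is *sublinear* if it is positively homogeneous and $P(v+w)\le P(v)+P(w)$. Its subdifferential is

$$\begin{aligned}\partial P(x)&=\{t\in L(X,Y)\mid tv\le P(x+v)-P(x)\ \ \forall v\}\\&=\{t\in L(X,Y)\mid t\le P,\ tx=P(x)\}.\end{aligned}$$

The set $N(P)=\{v\mid P(-v)=-P(v)\}$ is a subspace on which $P$ is linear. By normality, $P$ is continuous if and only if $\|P(v)\|\le c\|v\|$ for some $c$. Every sublinear $P'\le P$ satisfies

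$$-P(-v)\le P'(v)\le P(v).\tag{2.3}$$

Hence $P'=P$ on $N(P)$. If $P$ is continuous, then (2.3) also shows that $P'$ is continuous and that $\partial P(0)$ is bounded.

The next lemma is the classical construction of subgradients by repeated differentiation (compare [11, 12]).

**Lemma 2.3.** *Suppose that $C$ is regular and $P:X\to Y$ is continuous and sublinear.*

(i) *For $u\in X$, the limit $P_u(v)=\lim_{r\to\infty}[P(ru+v)-rP(u)]$ exists. The mapping $P_u$ is sublinear, $P_u\le P$, and $P_u(\pm u)=\pm P(u)$.*

(ii) *If $u_0,u_1,\dots$ span a dense subspace of $X$, then for every $x$ the mappings $P_x,\ (P_x)_{u_0},\ ((P_x)_{u_0})_{u_1},\dots$ converge pointwise to an element of $\partial P(x)$.*

(iii) *If $\partial P$ has nonempty values, then it is maximal $C$-monotone.*

*Proof.* (i) The bracket decreases in $r\ge0$ and is bounded below by $-P(-v)$, so it converges. The other assertions follow by passing to the limit.

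(ii) By (i) and (2.3), the sequence decreases to a continuous sublinear mapping $t\le P$ with $t(x)=P(x)$. The closed subspace $N(t)$ contains every $u_j$, so $t$ is linear.

(iii) Monotonicity is immediate. Let $(x,t)$ be related to the whole graph. For $v\in X$, $0<r<1$, and $s\in\partial P(x+rv)$, we have

$$tv\le sv\le\frac{P(x+v)-P(x+rv)}{1-r}.$$

Letting $r\to0$ gives $t\in\partial P(x)$. □

The following is Minty's argument.

**Lemma 2.4.** *Suppose that (i)–(iii) of Definition 2.2 hold and $x\in\limsup I(T_n)$. Then $x\in K$, and $s(x'-x)\notin-\operatorname{int}C$ for all $x'\in K$ and $s\in T(x')$.*

*Proof.* Along a subsequence, let $x_n\in I(T_n)$ tend to $x$, with operators $t_n\in T_n(x_n)$ as in (2.2). Then $x\in K$ and $\{t_n\}$ is bounded. Choose $x_n'\in K_n$ tending to $x'$, and $(w_n,s_n)\in\operatorname{gph}T_n$ tending to $(x',s)$. By monotonicity,

$$s_n(w_n-x_n)-t_n(w_n-x_n')\ge t_n(x_n'-x_n).$$

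Thus $\xi_e$ is nonnegative at the left-hand side, which converges to $s(x'-x)$. □

**Proposition 2.5.** *Suppose that $C$ is regular and that (1.1) holds for every continuous sublinear $P:X\to Y$ and every $\lambda\in B$. Then $(X,Y,C)$ has property* (U).

*Proof.* Assume (i)–(iii) of Definition 2.2, and let $x\in\limsup I(T_n)$. The mapping $T$ is bounded on bounded sets, since otherwise approximating points of its graph would contradict (iii).

For $v\in X$, choose $s_r\in T(x+rv)$. As $r\downarrow0$, the vector $s_rv$ decreases and stays above $t_0v$ for any $t_0\in T(x)$. Hence

$$P(v)=\lim_{r\downarrow0}s_rv$$

exists. The limits arising from two choices dominate each other, so they coincide. Clearly $P$ is positively homogeneous and $\|P(v)\|\le c\|v\|$ for some $c$.

To prove subadditivity, let $u=v+w$, $s\in T(x+ru)$, $s'\in T(x+qv)$, and $s''\in T(x+qw)$, where $r,q>0$. Adding the inequalities $(s'-s)(qv-ru)\ge0$ and $(s''-s)(qw-ru)\ge0$ gives

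$$su\le s'v+s''w+\frac rq(2s-s'-s'')u.$$

Letting $r\to0$ and then $q\to0$, we obtain $P(u)\le P(v)+P(w)$.

If $t\in\partial P(0)$, then $(x,t)$ is related to the whole graph of $T$. Therefore $\partial P(0)\subset T(x)$.

By Lemma 2.4 and the convexity of $K$, the set $P(K-x)+C$ is convex and does not meet $-\operatorname{int}C$. Separation gives $\lambda\in B$ with $\lambda\circ P\ge0$ on $K-x$. By the scalar optimality condition, some $p\in\partial(\lambda\circ P)(0)$ is nonnegative on $K-x$. By (1.1), $p=\lambda\circ t$ for some $t\in T(x)$. Now (2.1) shows that $x\in I(T)$. □

## 3. Upper convergence of the solution sets for finite dimensional $X$

In this section, we show that regularity of the cone is the deciding condition. No compactness in $Y$ is needed.

**Theorem 3.1.** *Suppose that*

(i) *$X$ is finite dimensional;*

(ii) *$C$ is regular.*

*Then (1.1) holds for all continuous sublinear $P:X\to Y$ and all $\lambda\in B$, and $(X,Y,C)$ has property* (U).

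*Proof.* The inclusion $\subset$ in (1.1) is clear. We prove the converse by induction on the codimension of $N(P)$. If $N(P)=X$, then $P$ is linear and there is nothing to prove.

Otherwise, the compact convex set $D=\partial(\lambda\circ P)(0)$ lies in the affine space

$$A=\{p\in X^*\mid p=\lambda\circ P\text{ on }N(P)\},$$

which has positive dimension. The set $D$ is the convex hull of its boundary in $A$, and $\lambda\circ\partial P(0)$ is convex. It therefore suffices to consider a boundary point $p$.

A supporting hyperplane in $A$ gives $u\notin N(P)$ with $p(u)=\max_{p'\in D}p'(u)=\lambda(P(u))$. Then

$$\lambda(P_u(v))\ge\lim_{r\to\infty}[p(ru+v)-rp(u)]=p(v)\quad\forall v\in X.$$

Since $N(P_u)$ contains $N(P)$ and $u$, the induction hypothesis gives a linear $t\le P_u\le P$ with $\lambda\circ t=p$. Property (U) follows from Proposition 2.5. □

Taking $T_n=T$ and $K_n=K$, we obtain a closedness result. Under (i) and (ii), $I(T)$ is closed whenever $K$ is closed and convex and $T$ is maximal $C$-monotone, nonempty-valued, and bounded on bounded sets. For such mappings, the compactness of $T(K)$ in [5, Theorem 3.5] is unnecessary.

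**Theorem 3.2.** *Suppose that*

(i) *$Y$ is separable;*

(ii) *$(X,Y,C)$ has property* (U) *for some $X\ne\{0\}$.*

*Then $C$ is regular.*

*Proof.* We first derive the following statement from (U).

(W) *If $\{a_n\}$ is increasing, $a_n\notin\operatorname{int}C$ for all $n$, and $b$ is an upper bound of $\{a_n\}$, then $\{a_n\}$ has an upper bound $c\le b$ with $c\notin\operatorname{int}C$.*

Define $S:\mathbb R\to2^Y$ as follows. On $(-\infty,0)$ it is single-valued, with $S(-1/n)=a_n$, affine between these points, and equal to $a_1$ on $(-\infty,-1]$. Further,

$$S(0)=\{c\mid a_n\le c\le b\ \ \forall n\},\qquad S(r)=\{b\}\quad(r>0).$$

Let $S_n$ agree with $S$, except that $S_n=\{a_n\}$ on $[-1/n,0)$ and $S_n(0)=\{c\mid a_n\le c\le b\}$. Take $v\in X$ and $\varphi\in X^*$ with $\varphi(v)=1$, and put

$$T(x)=S(\varphi(x))\otimes\varphi,\qquad T_n(x)=S_n(\varphi(x))\otimes\varphi,\qquad K=K_n=\{rv\mid-1\le r\le0\}.$$

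These mappings are $C$-monotone, nonempty-valued, and uniformly bounded.

Suppose that $(x,t)$ is related to all of $\operatorname{gph}T$. Testing at $x\pm w$ with $w\in\ker\varphi$ gives $tw=0$, so $t=c\otimes\varphi$. Moreover, $c$ lies above all values of $S$ to the left of $\varphi(x)$ and below all values to the right. Hence $c\in S(\varphi(x))$, and $T$ is maximal.

Each point of $\operatorname{gph}T$ belongs to $\operatorname{gph}T_n$ for large $n$. Consequently every point of $\limsup\operatorname{gph}T_n$ is related to all of $\operatorname{gph}T$, and so belongs to it. Thus $T_n$ converges graphically to $T$. The operator $a_n\otimes\varphi$ shows that $0\in I(T_n)$. By (U) we have $0\in I(T)$, which is (W).

Now let $\{a_n\}$ be any increasing sequence with an upper bound $b$, let $y\in Y$, and put $r=\inf_n\xi_e(y-a_n)$. Applying (W) to the sequence $a_n-y+re$, we find $c$ such that

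$$a_n\le c\le b\quad\forall n,\qquad\xi_e(y-c)\ge\inf_n\xi_e(y-a_n).\tag{3.1}$$

We show that $\{a_n\}$ converges. The function $f(\lambda)=\lim_n\lambda(a_n)$ is bounded on $B$. By the compactness of $B$,

$$\Phi(y):=\inf_n\xi_e(y-a_n)=\max_{\lambda\in B}[\lambda(y)-f(\lambda)].\tag{3.2}$$

The function $\Phi$ is convex and Lipschitz, and every maximizer in (3.2) is a subgradient of $\Phi$ at $y$. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set (see [13]). Hence there is a dense sequence $\{y_j\}$ at which the maximizers $\lambda_j$ are unique.

By density, $\Phi=\sup_j[\lambda_j-f(\lambda_j)]$. The positively homogeneous functions $\xi_e$ and $\sup_j\lambda_j$ both differ from $\Phi$ by a bounded amount, so

$$\xi_e=\sup_j\lambda_j.\tag{3.3}$$

Using (3.1) repeatedly, choose upper bounds $b\ge b_1\ge b_2\ge\cdots$ of $\{a_n\}$ with $\xi_e(y_j-b_j)\ge\Phi(y_j)$. For some $\lambda\in B$, we then have

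$$\Phi(y_j)\le\lambda(y_j)-\lambda(b_j)\le\lambda(y_j)-f(\lambda)\le\Phi(y_j).$$

It follows that $\lambda=\lambda_j$ and $\lambda_j(b_j)=f(\lambda_j)$. Therefore $d_n=b_n-a_n$ is a decreasing sequence in $C$ with $\lambda_j(d_n)\to0$ for every $j$.

Finally, apply (3.1) to the sequence $\{-d_n\}$, with upper bound $0$ and $y=0$. We obtain $c$ with $-d_n\le c\le0$ and $\xi_e(-c)\ge\inf_n\xi_e(d_n)$. Every $\lambda_j$ vanishes at $c$, so $\xi_e(d_n)\to0$ by (3.3). For $k\ge n$, we have

$$0\le a_k-a_n\le d_n\le\xi_e(d_n)e.$$

By normality, $\{a_n\}$ is a Cauchy sequence. □

**Corollary 3.3.** *If $X$ is finite dimensional and $Y$ is separable, then $(X,Y,C)$ has property* (U) *if and only if $C$ is regular.*

For instance, (U) fails for $X=\mathbb R$ and $Y=C[0,1]$ with the usual order. The problems used in Theorem 3.2 satisfy the standing assumption $I(T)\neq\emptyset$ of [5]. Indeed, if some $a_n\notin-\operatorname{int}C$, then $-v/n\in I(T)$. Otherwise, $b$ or $0$ belongs to $S(0)\setminus\operatorname{int}C$, and $0\in I(T)$.

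*Remark 3.4.* Separability cannot be omitted. The usual cone of $Y=\ell_\infty/c_0$ is not regular, but it satisfies (W). To see this, choose representatives $a_n$ that increase coordinatewise, and indices $i_1<i_2<\cdots$ with $a_n(i_n)\le1/n$. Then take $c=\min\{b,0\}$ at these indices and $c=b$ elsewhere.

For $X=\mathbb R$, (W) implies (U). Let $x\in\limsup I(T_n)$. If $K$ has points to the left of $x$, apply (W) to values $a_n$ of $T$ at points of $K$ increasing to $x$, with $b\in T(x)$. Lemma 2.4 and maximality give an element of $T(x)\setminus\operatorname{int}C$. Symmetrically, if $K$ has points to the right, then $T(x)\not\subset-\operatorname{int}C$. If both occur, the convex set $T(x)$ is not covered by the disjoint open sets $\pm\operatorname{int}C$. In every case $x\in I(T)$.

The next example shows that the convexity of $K$ is needed, even when $Y$ is a Hilbert space.

*Example 3.5.* Let $X=\mathbb R^2\times\mathbb R$, $Y=\mathbb R\times\ell_2$, $C=\{(a,z)\mid a\ge\|z\|\}$, and $e=(1,0)$. Then $\xi_e(a,z)=a+\|z\|$.

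Write $u_\theta=(\cos\theta,\sin\theta)$. Let $\gamma=(\gamma_k)_k:\mathbb R\to\ell_2$, where the $\gamma_k$ are nonzero smooth $\pi$-periodic functions with disjoint supports, all vanishing on $[0,1]$. Put $h=(\sqrt{1+\|\gamma\|^2},\gamma)$. We take the sum of the $C^2$ norms of the $\gamma_k$ so small that $h+h''\in C$. Then

$$F(ru_\theta,s)=rh(\theta)-se\qquad(r\ge0)$$

is continuous and sublinear. Let $T=\partial F$ and $T_n=\partial F_n$, where $F_n(u,s)=F(u,s)+se/n$. By Lemma 2.3, conditions (i) and (iii) of Definition 2.2 hold.

Fix $\theta_0$ with $\gamma(\theta_0)\ne0$ and put

$$K=K_n=\{0,x_0\}\cup\{(u_\theta,1)\mid0\le\theta\le1\},\qquad x_0=R(u_{\theta_0},1).$$

Some $\lambda\in B$ is negative at $F(u_{\theta_0},1)$. Since $T$ is bounded, $x_0\in I(T)$ for large $R$.

Let $L_k$ embed $\mathbb R^2$ into coordinates $k,k+1$ of $\ell_2$. Since $\gamma_k\to0$ uniformly, the operator $(u,s)\mapsto(1-1/n)(-s,L_ku)$ belongs to $T_n(0)$ for large $k$. The function $\xi_e$ vanishes on its image of $K$, so $0\in I(T_n)$.

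Suppose that $0\in I(T)$. The corresponding operator has the form $(u,s)\mapsto(p(u)-s,Lu)$, where

$$\|\gamma(\theta)-Lu_\theta\|\le\sqrt{1+\|\gamma(\theta)\|^2}-p(u_\theta)\quad\forall\theta.\tag{3.4}$$

For $\theta\in[0,1]$, (2.2) and (3.4) give $\|Lu_\theta\|^2=(1-p(u_\theta))^2$. This identity between trigonometric polynomials extends to all $\theta$. Comparing $\theta$ with $\theta+\pi$, we get $p=0$ and $\|Lu_\theta\|=1$.

Now (3.4) reads $\langle\gamma(\theta),Lu_\theta\rangle\ge0$, and the same comparison gives equality. Each coordinate of $Lu_\theta$ therefore vanishes on an interval, so $L=0$. This contradiction shows that $0\notin I(T)$.

## 4. Upper convergence of the solution sets for infinite dimensional $X$

In this section, we show that regularity is no longer sufficient. We begin with a positive result. For reflexive $Y$, the formula (1.1) on which it rests is classical [8–10]. Let $C^{**}=\{\eta\in Y^{**}\mid\eta\ge0\text{ on }B\}$.

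**Theorem 4.1.** *Suppose that*

(i) *$C$ is regular;*

(ii) *for each $\lambda\in B$, there is a linear projection $\Pi$ of $Y^{**}$ onto $Y$ with $\Pi(C^{**})\subset C$ and $\lambda(\Pi\eta)=\eta(\lambda)$ for all $\eta\in Y^{**}$.*

*Then $(X,Y,C)$ has property* (U) *for every $X$. In particular, this is so if $Y$ is reflexive.*

*Proof.* Let $P$ be continuous and sublinear, and let $p\in\partial(\lambda\circ P)(0)$. For each finite dimensional subspace $W\subset X$, Theorem 3.1 gives a linear $t_W\le P|_W$ with $\lambda\circ t_W=p|_W$. By (2.3), the vectors $t_Wv$ are bounded for fixed $v$.

Take their weak\* limits in $Y^{**}$ along an ultrafilter refining the order of inclusion. This defines a linear mapping $\tau:X\to Y^{**}$ with $P(v)-\tau v\in C^{**}$ and $(\tau v)(\lambda)=p(v)$. Then $t=\Pi\tau$ satisfies $t\le P$, is therefore continuous, and has $\lambda\circ t=p$. Proposition 2.5 applies. □

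*Example 4.2.* Let $Y=\mathbb R\times\ell_1$, $C=\{(a,z)\mid a\ge\|z\|\}$, and $e=(1,0)$. Every element of $\ell_1^{**}$ is uniquely $z+\zeta$ with $z\in\ell_1$ and $\zeta\in c_0^\perp$, and its norm is $\|z\|+\|\zeta\|$. For $\lambda=(1,g)$ with $\|g\|_\infty\le1$, the projection

$$\Pi(a,z+\zeta)=(a+\zeta(g),z)$$

satisfies (ii). Thus a particular cone in a nonreflexive space can have property (U) for every $X$.

We now construct, in an arbitrary nonreflexive $Y$, a cone for which (U) fails. Identify $Y$, up to isomorphism, with $\mathbb R\times\mathbb R\times Z$, where $Z$ is nonreflexive. By a theorem of James [14], every nonreflexive Banach space $Z$ admits sequences $z_j\in Z$ and $f_k\in Z^*$ $(j,k\ge1)$ such that

$$\|z_j\|\le2,\qquad\|f_k\|\le1,\qquad f_k(z_j)=\begin{cases}1,&k\le j,\\0,&k>j.\end{cases}\tag{4.1}$$

Put $\mu_k(a,b,z)=b+f_k(z)$ and

$$C=\{(a,b,z)\mid a\ge\|z\|,\ \mu_k(a,b,z)\ge0\ \ \forall k\ge1\},\qquad e=(1,1,0).\tag{4.2}$$

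Then $e\in\operatorname{int}C$ and $\mu_k\in B$. On $C$ we have $b\ge-a$, and hence $a+|b|+\|z\|\le4a+b$. So $C$ has a bounded base.

Let $E$ be the Banach space of sequences $\alpha=(\alpha_j)_{j\ge0}$ with $\|\alpha\|=\sum_j2^j|\alpha_j|<\infty$, and let $u_j$ be its unit vectors. Write $\sigma_k(\alpha)=\sum_{j\ge k}\alpha_j$ and $|\alpha|=(|\alpha_j|)_j$. A quotient $0/0$ is read as $0$.

**Lemma 4.3.** *For the cone (4.2), there is a continuous sublinear mapping $P:E\to Y$ such that*

$$\mu_k(P(\alpha))=\sigma_0(|\alpha|)+\frac{\sigma_k(|\alpha|)^2}{\sigma_0(|\alpha|)}\quad\forall k\ge1.\tag{4.3}$$

*Proof.* For finitely supported $\alpha\ge0$, write $\sigma_k=\sigma_k(\alpha)$ and define $R(\alpha)=(G,\sigma_0,Q)$, where

$$Q=\sum_{j\ge1}\frac{\sigma_j^2-\sigma_{j+1}^2}{\sigma_0}z_j,\qquad G=\sum_{k\ge0}2^k\Big(32\frac{\alpha_k^2}{\sigma_k}+70\alpha_k\Big).\tag{4.4}$$

By (4.1), $\mu_k\circ R=\sigma_0+\sigma_k^2/\sigma_0$. The function $G$ serves as a control function for $Q$ in the sense of Veselý and Zajíček [15]. Its $k$th term involves only coordinates of index at least $k$, which keeps each partial derivative bounded although the weights $2^k$ grow.

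Fix $N$, and suppose that $\alpha_0,\dots,\alpha_N>0$ and that the other coordinates vanish. Dots denote derivatives along a line in this orthant. Put

$$\pi_j=\frac{\alpha_j}{\sigma_0},\qquad\tau_j=\frac{\sigma_j}{\sigma_0},\qquad\rho_j=\frac{\alpha_j}{\sigma_j},\qquad V=\sum_j|\dot\pi_j|.$$

We have $\pi_j=\rho_j\prod_{i<j}(1-\rho_i)$, $\rho_N=1$, and $\sum_j\pi_j=1$. For $k<N$, the derivative $\partial\pi_j/\partial\rho_k$ is zero for $j<k$, equals $\tau_k$ for $j=k$, and is nonpositive for $j>k$. These derivatives sum to zero, so their absolute values sum to $2\tau_k$. By the Cauchy-Schwarz inequality and $\tau_k\le1$,

$$V^2\le\Big(2\sum_k\tau_k|\dot\rho_k|\Big)^2\le8\sum_k2^k\tau_k\dot\rho_k^2.\tag{4.5}$$

For affine functions $l$ and $m>0$, the second derivative of $l^2/m$ is $2m$ times the square of the derivative of $l/m$. Also $|\dot\tau_j^2-\dot\tau_{j+1}^2|\le2V|\dot\pi_j|$. Hence, by (4.5),

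$$\|\ddot Q\|=2\sigma_0\Big\|\sum_{j\ge1}(\dot\tau_j^2-\dot\tau_{j+1}^2)z_j\Big\|\le8\sigma_0V^2\le64\sum_k2^k\sigma_k\dot\rho_k^2=\ddot G.$$

Moreover, $\mu_k(\ddot R)=2\sigma_0\dot\tau_k^2\ge0$. Thus $\ddot R\in C$.

Next let $\partial_j=\partial/\partial\alpha_j$. The derivative $\partial_j(\alpha_k^2/\sigma_k)$ vanishes for $k>j$ and lies in $[-1,1]$ for $k\le j$. Therefore

$$6\cdot2^j\le\partial_jG\le134\cdot2^j.$$

The polynomials $\sigma_i^2-\sigma_{i+1}^2$ $(i\ge1)$ have nonnegative coefficients and sum to $\sigma_1^2$, so

$$\|\partial_jQ\|\le2\Big(\frac{2\sigma_1}{\sigma_0}+\frac{\sigma_1^2}{\sigma_0^2}\Big)\le6.$$

Finally, $\mu_k(\partial_jR)\ge1-\tau_k^2\ge0$. Thus $\partial_jR\in C$ and $\|\partial_jR\|\le c2^j$, with $c$ independent of $j$ and $N$.

The mapping $R$ is continuous on each closed finite dimensional orthant. It follows that $R$ is $C$-convex, increasing, positively homogeneous, and Lipschitz for the norm of $E$. Consequently,

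$$R(|\alpha+\beta|)\le R(|\alpha|+|\beta|)\le R(|\alpha|)+R(|\beta|).$$

The Lipschitz extension of $P(\alpha)=R(|\alpha|)$ to $E$ has the required properties. □

We can now prove the main result.

**Theorem 4.4.** *Suppose that*

(i) *$X$ is infinite dimensional;*

(ii) *$Y$ is not reflexive, and $C$ is the cone (4.2).*

*Then there are a compact convex set $K=K_n\subset X$, a continuous sublinear mapping $F:X\to Y$, and functionals $q_n\in X^*$ with $\|q_n\|\to0$, such that $T=\partial F$ and $T_n=T+e\otimes q_n$ are maximal $C$-monotone, nonempty-valued, and uniformly bounded, and*

$$I(T)\ne\emptyset,\qquad0\in I(T_n)\quad\forall n,\qquad0\notin I(T).$$

*In particular, $(X,Y,C)$ does not have property* (U).

*Proof.* We divide the proof into four steps.

*Step 1: the data.* Since $X$ is infinite dimensional, it contains a biorthogonal system consisting of two sequences $(v_j,v_j^*)$ and $(w_j,w_j^*)$, $j\ge0$. After scaling, we may assume that $\|v_j^*\|,\|w_j^*\|\le4^{-j}$. Then $Jx=(v_j^*(x))_j$ defines a bounded operator $J:X\to E$ with $Jv_j=u_j$ and $Jw_j=0$.

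Let $c_k=2^{-k-1}$ for $1\le k<\infty$ and $c_\infty=1/2$. In $E^*$, put

$$\ell_k=\tfrac34\sigma_0+\sigma_k,\qquad\ell_\infty=\sigma_0,\qquad\ell=\sum_{1\le k\le\infty}c_k\ell_k,$$

$$p_n=\sum_{k\le n}c_k\ell_k+\Big(1-\sum_{k\le n}c_k\Big)\ell_\infty.$$

Then $\|p_n-\ell\|\to0$.

Let $d_0=(1,0,0)$ and $d_j=(0,0,z_j-z_{j-1})$ for $j\ge1$, where $z_0=0$. By (4.1), $\mu_k(d_j)$ is $1$ if $j=k$ and $0$ otherwise. With $P$ from Lemma 4.3, define

$$Ax=w_0^*(x)d_0+\sum_{j\ge1}w_j^*(x)(d_j-c_je),$$

$$F(x)=P(Jx)+Ax-\ell(Jx)e,\qquad q_n=(\ell-p_n)\circ J.$$

By Lemma 2.3(ii), $\partial P$ has nonempty values, and hence so has $T=\partial F$. By Lemma 2.3(iii), $T$ is maximal $C$-monotone. Its values lie in the bounded set $\partial F(0)$. The translates $T_n$ are therefore maximal $C$-monotone and uniformly bounded, and they converge graphically to $T$. Since $w_j\in N(F)$,

$$tw_j=Aw_j\quad\forall t\in\partial F(0),\ j\ge0.\tag{4.6}$$

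Let $\psi(a,b,z)=a$, so that $\psi\in B$. Choose $\delta_j>0$ so small that the points $\delta_jv_j$ $(j\ge0)$ and $\delta_jw_j$ $(j\ge1)$ tend to zero, and that $|\psi\circ t|\le1$ at these points for all $t\in\partial F(0)$. Let $K$ be the closed convex hull of these points, their negatives, and $\pm w_0$. It is compact and symmetric.

For $t\in T(-w_0)$, (4.6) gives $\psi(tw_0)=1$. Hence $\psi(t(x+w_0))\ge0$ for all $x\in K$, and $-w_0\in I(T)$.

*Step 2: $0\in I(T_n)$.* Let $t_n\in\partial P(u_0+u_n)\subset\partial P(0)$ be the operator obtained in Lemma 2.3(ii) from the sequence $u_0,u_1,\dots$.

Fix a finite $k$, and put $g=\ell_k$ if $k\le n$ and $g=\ell_\infty$ if $k>n$. The function $a+b^2/a$ has gradient $(3/4,1)$ at $(2,1)$ and gradient $(1,0)$ at $(2,0)$. By (4.3), the directional derivative of $\mu_k\circ P$ at $u_0+u_n$ is therefore

$$\alpha\longmapsto g(u_0)\alpha_0+g(u_n)\alpha_n+\sum_{j\ne0,n}g(u_j)|\alpha_j|.$$

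A further differentiation at $u_j$ replaces $|\alpha_j|$ by $\alpha_j$ and changes nothing else. Thus $\mu_k\circ t_n=g$.

Let $\nu\in B$ be a weak\* cluster point of $\{\mu_k\}$, and put

$$\lambda=\sum_{k<\infty}c_k\mu_k+\tfrac12\nu\in B.$$

Then $\lambda\circ t_n=p_n$. Also $\lambda(d_0)=0$ and $\lambda(d_j)=c_j$ for $j\ge1$, so $\lambda\circ A=0$. The operator

$$t_nJ+A-e\otimes(p_n\circ J)$$

belongs to $T_n(0)$ and is annihilated by $\lambda$. By (2.1), $0\in I(T_n)$.

*Step 3: the multiplier of a solution at $0$.* Suppose that $0\in I(T)$, with operator $t\in\partial F(0)$. Separating the symmetric convex set $t(K)$ from $-\operatorname{int}C$, we obtain $\omega\in B$ such that $\omega\circ t$ vanishes at every $v_j$ and $w_j$. By (4.6),

$$\omega(d_0)=0,\qquad\omega(d_j)=c_j\quad(j\ge1).$$

If $\mu_k(y)\ge0$ for all finite $k$, then $y+rd_0\in C$ for large $r$, and so $\omega(y)\ge0$. For arbitrary $y\in Y$, put $m_n=\sup_{n<k<\infty}\mu_k(y)$ and apply this observation to

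$$m_ne-y+\sum_{1\le k\le n}(\mu_k(y)-m_n)d_k.$$

We obtain

$$\omega(y)\le\sum_{k\le n}c_k\mu_k(y)+\Big(1-\sum_{k\le n}c_k\Big)m_n.$$

Define $\mu_\infty=2(\omega-\sum_{k<\infty}c_k\mu_k)$. Letting $n\to\infty$ gives

$$\omega=\sum_{1\le k\le\infty}c_k\mu_k,\qquad\mu_\infty(y)\le\limsup_{k\to\infty}\mu_k(y)\quad\forall y\in Y.\tag{4.7}$$

*Step 4: the contradiction.* For $1\le k\le\infty$, put

$$D_k=\mu_k\circ t-(\ell_k-\ell)\circ J.$$

Then $\sum_{k\le\infty}c_kD_k=\omega\circ t$, which vanishes at every $v_j$.

Let $x=(1+r)v_0+v_n$, where $0\le r\le1$ and $n\ge1$. Since $tx\le F(x)$ and $Ax=0$, (4.3) gives, for finite $k$,

$$D_k(x)\le\frac{\big(\sigma_k(Jx)-\frac12\sigma_0(Jx)\big)^2}{\sigma_0(Jx)}\le\begin{cases}r^2,&k\le n,\\1,&k>n.\end{cases}$$

By (4.3) and (4.7), $D_\infty(x)\le0$. The positive terms of the vanishing sum $\sum_{k\le\infty}c_kD_k(x)$ thus add up to at most $r^2+2^{-n}$. Hence

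$$c_k\big|D_k((1+r)v_0+v_n)\big|\le r^2+2^{-n}\quad(1\le k\le\infty).$$

Combining this with the case $r=0$, we get

$$c_kr|D_k(v_0)|\le r^2+2^{1-n}.$$

Let $n\to\infty$, divide by $r$, and let $r\to0$. We find $D_k(v_0)=0$ for all $k$, that is,

$$\mu_k(tv_0)=\tfrac34-\ell(u_0)\quad(k<\infty),\qquad\mu_\infty(tv_0)=1-\ell(u_0).$$

This contradicts (4.7). Therefore $0\notin I(T)$. □

Theorems 4.1 and 4.4 give the following characterization.

**Corollary 4.5.** *Let $X$ be infinite dimensional. The following statements are equivalent:*

(i) *$Y$ is reflexive;*

(ii) *$(X,Y,C)$ has property* (U) *for every closed convex normal cone $C$ with nonempty interior;*

(iii) *$(X,Y,C)$ has property* (U) *for every such cone with a bounded base.*

*Remark 4.6.* For the cone (4.2), formula (1.1) holds on every finite dimensional $X$ by Theorem 3.1. On every infinite dimensional $X$, it fails for some $P$ and $\lambda$ by Theorem 4.4 and Proposition 2.5. Thus the weak compactness assumptions in [8–10] cannot be replaced by regularity, or even by the existence of a bounded base.

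Corollary 4.5 characterizes spaces rather than individual cones. By Example 4.2 and Theorem 4.4, the space $\mathbb R\times\ell_1$ contains cones with a bounded base both with and without property (U). We do not have an intrinsic description of the cones with this property when $X$ is infinite dimensional.
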